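\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\par\noindent{\bf Proof:\ }}{\hfill$\Box$\par\medskip}

\title{On Connectivity at the Effective Dimension in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two deep networks are shown to be joined by a path with loss barrier $O(\sqrt\lambda)$ once the width $n$ of each hidden layer exceeds, by $k\geq\log n$ neurons, the effective dimension of their joint features at scale $\lambda$.
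The sample size plays no role. The result therefore covers the population loss, and it turns linear similarity of representations into mode connectivity.
Whatever the data, the path has $O(n/k)$ line segments per layer and inflates the weights by a factor $O(\sqrt{n/k})$.
For two-layer ReLU networks the first rate is optimal, and so is the second when $k\geq\sqrt n$.
\end{abstract}

\section{Introduction}
Paths of low loss between trained networks were found experimentally in \cite{Draxler,Garipov}.
Their existence has been derived from widths that exceed the sample size \cite{Nguyen2019,Nguyen2021,Venturi},
from pruning the two endpoints \cite{Baturin,Freeman,Kuditipudi,NBM,Shevchenko},
and from matching their neurons one to one \cite{Ferbach,Simsek}.
Our starting point is \cite{Nguyen2021}.

That paper considers a convex loss on $N$ distinct samples, and proves that its sublevel sets in parameter space are connected under two conditions:
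\begin{enumerate}
\item There are at least $N+1$ neurons in the first hidden layer, and the widths decrease from the second layer on.
\item The activation is a monotone bijection of $\RR$ with linearly independent translates.
\end{enumerate}
The earlier proof in \cite{Nguyen2019} needs $2N$ neurons in order to hold both networks at once. The proof in \cite{Nguyen2021} exchanges one neuron at a time, and it was motivated by the question of how the landscape changes between the two widths.

An exchange is possible whenever the features of the two networks, taken together, span fewer dimensions than there are neurons.
This suggests that $N$ is not the right parameter. One would like to treat widths far below $N$, where independently trained networks are observed to have representations that are roughly linearly related \cite{Bansal,Csiszarik}.
The obstacle is stability. Every exchange is a pivot step which may multiply the weights by a large factor, and there are as many steps as neurons.
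So the argument of \cite{Nguyen2021} gives no bound on the weights, and it says nothing when the linear relations hold only approximately.

\paragraph{Main Contribution.}
We prove a stable exchange theorem, and use it to replace $N$ by the effective dimension of the joint features (Theorem \ref{thm:main}).
It holds at every depth, for every Lipschitz activation and every input distribution with finite second moment.
Only an additive surplus of $k$ neurons is needed. There are two main consequences.

First, similar representations imply mode connectivity (Corollary \ref{cor:similar}).
Suppose that the features of one network are linear combinations of those of the other, up to relative error $\varepsilon$.
Then logarithmically many extra neurons per layer give a barrier proportional to $\varepsilon$, however badly conditioned the linear maps are.
The networks need not be prunable, and their neurons need not match.

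Second, we determine how the landscape simplifies between widths $N+1$ and $2N$.
At width $n=N+k$, any two points of a sublevel set are joined inside it by $O(n/k)$ segments per layer, with weights bounded independently of the data (Corollary \ref{cor:finite}).
Section \ref{sec:lower} shows that order $N/k$ pieces are necessary, even for analytic arcs and even modulo permutations.
It also shows that the growth of the weights in Theorem \ref{thm:main} is unavoidable.

The effective dimension is known to control the pruning of a single network, with a multiplicative surplus of neurons \cite{Suzuki}, and determinantal sampling was used for pruning in \cite{Mariet}.
Connectivity with controlled norm at width $N+1$ is known for two-layer ReLU networks with scalar output \cite{Kim}.
Our condition concerns every hidden layer, so it does not contain the pyramidal case of \cite{Nguyen2021}.
Our proof shows that the path exists, and we do not claim an efficient algorithm for finding it.

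\paragraph{Preliminaries.}
Let $x\in\RR^{n_0}$ be a random input with finite second moment. It may be uniform on $N$ training samples or follow the population distribution.
We regard the output of a neuron as an element of the corresponding space $L^2$.
For a row $G=(g_1,\dots,g_m)$ of vectors in a Hilbert space, $G^*G$ is the Gram matrix and $\norm G^2=\sum_i\norm{g_i}^2$.
For matrices, $\norm\cdot$ is the Frobenius norm and $\norm\cdot_\op$ the spectral norm.
A matrix is \emph{supported on} $S$ if its rows outside $S$ vanish.

A network with widths $(n_0,\dots,n_L)$ has weights $W_l\in\RR^{n_{l-1}\times n_l}$ and biases $b_l\in\RR^{n_l}$, with $b_L=0$. We collect them in $\theta$. The network computes
\[
F_0=x^T,\qquad Z_l=F_{l-1}W_l+b_l^T,\qquad F_l=\sigma(Z_l)\ \ (1\leq l<L),\qquad F_L=Z_L .
\]
The loss is $\Phi(\theta)=\Psi(F_L(\theta))$ with $\Psi$ convex.
\begin{assumption}\label{ass:lip}
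$\sigma$ is $1$-Lipschitz.
\end{assumption}
The \emph{effective dimension} of a positive semidefinite matrix $\Sigma$ with eigenvalues $\mu_i$ is
\[
d_\Sigma(\lambda)=\sum_i\frac{\mu_i}{\mu_i+\lambda}\quad(\lambda>0),\qquad d_\Sigma(0)=\rank\Sigma .
\]
It is non-increasing in $\lambda$ and monotone in the semidefinite order, and it does not increase on passing to a principal submatrix.
For $E\succeq0$ and $\lambda>0$,
\begin{equation}\label{eq:perturb}
d_{\Sigma+E}(\lambda)\leq d_\Sigma(\lambda)+\tr(E)/\lambda ,
\end{equation}
because the derivative of $d_{\Sigma+tE}(\lambda)$ in $t$ is $\lambda\tr\big((\Sigma+tE+\lambda I)^{-2}E\big)\leq\tr(E)/\lambda$.
Finally, for integers $1\leq k\leq n$ put
\[
\kappa(n,k)=(16n/k)^{\min(1,\,6/k)} .
\]
This is at most an absolute constant when $k\geq\log n$, and it never exceeds $16n$.

\section{Some Preparatory Results}
Let $G=(g_i)_{i\in I}$ be finitely many linearly independent vectors in a Hilbert space, with Gram matrix $\Sigma$.
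\emph{Volume sampling} \cite{DRVW} is the law $\PP^I_s$ on $s$-element subsets of $I$ which gives $S$ a probability proportional to the principal minor $\det\Sigma_S$.
We write $\EE^I_s$ for its expectation.

\begin{theorem}\label{thm:cover}\cite{BBL,PP}
Let $0\leq s<|I|$ and let $y$ be a non-zero vector.
Let $A$ be a random $s$-element subset of $I$, with probability proportional to the Gram determinant of $(y,(g_i)_{i\in A})$.
Then $A$ can be coupled with $B\sim\PP^I_{s+1}$ so that $A\subset B$.
\end{theorem}
To read this off from the references, apply volume sampling of size $s+1$ to $y$ and the $g_i$ together.
This is a determinantal measure conditioned on its size, so it is strongly Rayleigh \cite{BBL}.
The sets $A$ and $B$ follow its conditional laws given that $y$ is chosen and that it is not.
The coupling is the stochastic covering property \cite[Proposition 2.2]{PP}.

Fix $V\in\RR^{I\times p}$. The error of reproducing $GV$ from a subset $S\subseteq I$ is
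\[
X(S)=\min\{\norm{G(C-V)}^2:\ C\text{ is supported on }S\}.
\]
The next lemma is a variant of known estimates for volume sampling \cite{Avron,Belhadji,DRVW}.

\begin{lemma}\label{lem:mean}
Let $\lambda>0$, $0\leq s<|I|$ and $d_\Sigma(\lambda)\leq s+\frac12$. Then $\EE^I_sX\leq4\lambda\norm V^2$.
\end{lemma}
\begin{proof}
Both sides are sums over the columns of $V$, so let $V$ be a single column $v$.
Put $D_m=\sum_{|S|=m}\det\Sigma_S$, the $m$-th elementary symmetric polynomial of the eigenvalues $\mu_i$ of $\Sigma$.
View $G$ as a linear map on $\RR^I$, and let $(e_S)$ be the standard basis of $\bigwedge^s\RR^I$.
Since volume is base times height,
\[
X(S)\det\Sigma_S=\big\|(\textstyle\bigwedge^{s+1}G)(v\wedge e_S)\big\|^2 .
\]
The map $\xi\mapsto v\wedge\xi$ has operator norm at most $\norm v$, and $\bigwedge^{s+1}G$ has squared Frobenius norm $D_{s+1}$.
Summing over $S$ gives $\EE^I_sX\leq\norm v^2D_{s+1}/D_s$.

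It remains to prove $D_{s+1}\leq4\lambda D_s$.
The probabilities $\pi_m\propto D_m\lambda^{-m}$ are the law of a sum of independent Bernoulli variables with means $\mu_i/(\mu_i+\lambda)$.
This law has mean $d_\Sigma(\lambda)$, and it is log-concave by Newton's inequalities.
If $\pi_{s+1}>4\pi_s$, then $\pi_{s+1-i}\leq4^{-i}$ for all $i\geq1$.
The mean is then at least $s+1-\sum_{i\geq1}i4^{-i}=s+\frac59$, a contradiction.
\end{proof}

A path needs many subsets to be good simultaneously, and Markov's inequality alone would lose a factor equal to their number.
The key observation is that a bad sample can almost always be repaired by adding a few vectors. Define
\[
X_j(S)=\min\{X(R):\ S\subseteq R\subseteq I,\ |R\setminus S|\leq j\}.
\]

\begin{lemma}\label{lem:repair}
Let $\lambda,\kappa>0$, and let $s,j\geq0$ satisfy $s+j<|I|$ and $d_\Sigma(\lambda)\leq s+\frac12$. Then
\[
\PP^I_s\big(X_j>4\kappa\lambda\norm V^2\big)\leq\kappa^{-j-1}.
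\]
\end{lemma}
\begin{proof}
We may assume $V\neq0$. Put $\tau=4\kappa\lambda\norm V^2$.
We argue by induction on $j$, for all admissible $s$ at once.
The case $j=0$ follows from Lemma \ref{lem:mean} and Markov's inequality.

Let $j\geq1$. Write $X=\sum_vX^v$, where $v$ runs over the non-zero columns of $V$ and $X^v(S)$ is the squared distance from $Gv$ to the span of $(g_i)_{i\in S}$.
Reweighting $\PP^I_s$ by $X^v$ gives exactly the law of $A$ in Theorem \ref{thm:cover}, with $y=Gv$.
In the coupling, $B$ is $A$ with one more element, so $X_j(A)\leq X_{j-1}(B)$. Hence
\[
\EE^I_s\big[X^v\,\mathbf 1\{X_j>\tau\}\big]
=\EE^I_s[X^v]\;\PP(X_j(A)>\tau)
\leq\EE^I_s[X^v]\;\PP^I_{s+1}(X_{j-1}>\tau)
\leq\kappa^{-j}\,\EE^I_s[X^v].
\]
Sum over $v$ and use $X\geq X_j$. This gives
$\tau\,\PP^I_s(X_j>\tau)\leq\kappa^{-j}\EE^I_sX\leq\kappa^{-j-1}\tau$.
\end{proof}

We can now prove the stable exchange lemma. Linear independence is no longer assumed.

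\begin{lemma}\label{lem:exchange}
Let $G=(g_1,\dots,g_{2n})$, $1\leq k\leq n$ and $\lambda\geq0$ satisfy $d_{G^*G}(\lambda)\leq n-3k/4$.
Let $V,V'\in\RR^{2n\times p}$ be supported on $[n]$ and $[2n]\setminus[n]$ respectively.
Put $w^2=\norm V^2+\norm{V'}^2$ and $\kappa=\kappa(n,k)$.
Then there are $T\leq7n/k$ and matrices $C_t,C_t'$ supported on sets $R_t,R_t'$, for $0\leq t\leq T$, with the following properties:
\begin{enumerate}
\item $R_0\subseteq[n]$, $R_0'\subseteq[2n]\setminus[n]$, $R_T=R_T'$ and $|R_T|\leq n-k/6$.
\item $|R_t\cup R_{t+1}|\leq n$ and $|R'_t\cup R'_{t+1}|\leq n$ for $t<T$.
\item $\norm{G(C_t-V)}^2\leq4\kappa\lambda w^2$ and $\norm{C_t-V}^2\leq32\kappa\frac nkw^2$. The same bounds hold for $C_t'-V'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume first that $\lambda>0$, and set
\[
h=\lceil k/2\rceil,\quad s=n-h,\quad j=\lfloor h/3\rfloor,\quad m=h-2j,\quad T=\lceil n/m\rceil,\quad\eta=\frac{\lambda k}{8n}.
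\]
Both $m$ and $j+1$ are at least $\max(1,k/6)$. Therefore $T\leq7n/k$ and $\kappa^{j+1}\geq16n/k>2T+1$.

Replace $g_i$ by $\tilde g_i=(g_i,\sqrt\eta\,e_i)$ in the direct sum of the Hilbert space with $\RR^{2n}$.
These vectors are independent, with Gram matrix $G^*G+\eta I$.
By \eqref{eq:perturb}, every subfamily has effective dimension at most $n-k/2\leq s+\frac12$ at scale $\lambda$.
All sampling below refers to the $\tilde g_i$. Note that
\begin{equation}\label{eq:augment}
\norm{\tilde G(C-V)}^2=\norm{G(C-V)}^2+\eta\norm{C-V}^2 .
\end{equation}

Let $|I|\geq n$ and $i\notin I$. We couple $S\sim\PP^I_s$ with $S^+\sim\PP_s^{I\cup\{i\}}$ so that they differ by at most one exchange.
Given $i\notin S^+$, the law of $S^+$ is $\PP^I_s$, and we take $S=S^+$.
Given $i\in S^+$, Theorem \ref{thm:cover} with $y=\tilde g_i$ and size $s-1$ provides $S\sim\PP^I_s$ containing $S^+\setminus\{i\}$.

Put $I_u=[n+u]$ and $I_u'=[2n]\setminus[n-u]$. Then
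\[
I_0\subset I_1\subset\dots\subset I_n=I_n'\supset\dots\supset I_1'\supset I_0' ,
\]
and neighbouring sets differ by one index.
Gluing the above couplings into a Markov chain gives a volume sample of size $s$ in each of these sets.
Keep only those with $u=\min(tm,n)$ for $0\leq t\leq T$, and call them $S_t$ and $S_t'$. In particular $S_T=S_T'$.

Apply Lemma \ref{lem:repair} to these $2T+1$ samples, which is allowed because $s+j<n$.
For $t<T$, use the matrix $V$ for $S_t$ and $V'$ for $S_t'$. For $S_T$, use $[V,V']$.
The failure probabilities add up to less than one.
So for some outcome, each sample can be enlarged by at most $j$ indices of its own ground set to a set $R_t$ or $R_t'$ with error at most $4\kappa\lambda w^2$.
Let $C_t,C_t'$ be the minimizing matrices. Property 3 follows from \eqref{eq:augment}.
Consecutive kept samples are at most $m$ exchanges apart, so the unions in property 2 have at most $s+m+2j=n$ elements.
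Also $|R_T|\leq s+j\leq n-m$, which gives property 1.

If $\lambda=0$, the hypothesis holds at every positive scale. Let the scale tend to zero.
There are finitely many choices of sets, and the matrices stay bounded by property 3.
A subsequential limit has the required properties.
\end{proof}

The last lemma converts such matrices into paths, by running the moves of \cite{Nguyen2021} on many neurons in parallel.
Fix the input to a hidden layer with $n$ positions.
Fix also a list of neurons, each given by incoming weights and a bias, and let $G$ be the row of their features.
The layer \emph{realizes} a matrix $C$ \emph{on} a set $R$ if $C$ is supported on $R$, each neuron $i\in R$ occupies one position and has outgoing weights $C_{i:}$, and all other positions are \emph{idle}.
Idle means that the incoming weights, the bias and the outgoing weights are zero.
The \emph{signal} of a layer is its row of features times its outgoing weight matrix. A layer that realizes $C$ has signal $GC$.

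\begin{lemma}\label{lem:moves}
Suppose that the layer realizes $C$ on $R$.
\begin{enumerate}
\item If $\bar C$ is supported on $\bar R$ and $|R\cup\bar R|\leq n$, then three segments lead to a realization of $\bar C$ on $\bar R$. The signal stays on the segment from $GC$ to $G\bar C$.
\item If $m=n-|R|\geq1$, then $6\lceil n/m\rceil$ segments lead to any other realization of $C$ on $R$. The signal stays constant.
\end{enumerate}
At every vertex of these paths, each position is idle or holds a listed neuron, each listed neuron occurs at most twice, and the outgoing weight matrix has norm $\norm C$ or $\norm{\bar C}$.
\end{lemma}
\begin{proof}
For the first claim, load the incoming weights and biases of $\bar R\setminus R$ into idle positions.
Then move the outgoing weights linearly from $C$ to $\bar C$. Finally, clear the positions of $R\setminus\bar R$.

For the second claim, note that three segments move any set of neurons into equally many idle positions without changing the signal: copy them, transfer their outgoing weights, and clear the old positions.
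Split $R$ into at most $\lceil n/m\rceil$ groups of size at most $m$, and treat the groups in turn.
Let $J$ be the target positions of the current group.
There are at least $|J|$ idle positions in total, so all occupants of $J$ can be moved to idle positions outside $J$.
Then move the group into $J$. Earlier groups are not disturbed.
The statement about vertices is immediate from the construction.
\end{proof}

\section{Sufficiency of Width $d(\lambda)+k$ for Deep Networks}
Let $\theta,\theta'$ be two points of parameter space. Primes refer to $\theta'$.
Let $\Sigma_l$ be the Gram matrix of the $2n_l$ features $[F_l,F_l']$, and put
\[
d_l(\lambda)=d_{\Sigma_l}(\lambda),\qquad w_l^2=\norm{W_l}^2+\norm{W_l'}^2,\qquad\rho_l=\max(\norm{W_l}_\op,\norm{W_l'}_\op).
\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:lip}, let the integer $k\geq1$ and the scales $\lambda_l\geq0$ satisfy
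\[
\boxed{n_l\geq d_l(\lambda_l)+k}\qquad\text{for all }l\in[L-1].
\]
Let $n$ be the largest hidden width and $\kappa=\kappa(n,k)$.
Then $\theta$ and $\theta'$ are joined by a polygonal path with at most $90Ln/k$ segments, every point $\vartheta$ of which satisfies the following:
\begin{enumerate}
\item The distance from $F_L(\vartheta)$ to the segment between $F_L(\theta)$ and $F_L(\theta')$ is at most
\[
\delta=4\sqrt\kappa\,\sum_{l=1}^{L-1}\sqrt{\lambda_l}\;w_{l+1}\prod_{p=l+2}^L\Big(\rho_p+8w_p\sqrt{\kappa/k}\Big).
\]
\item $\norm{W_1(\vartheta)}^2\leq2w_1^2$, and for all $l$,
\[
\norm{W_l(\vartheta)}^2\leq180\,\kappa\,\frac nk\,w_l^2,\qquad\norm{b_l(\vartheta)}^2\leq2\big(\norm{b_l}^2+\norm{b_l'}^2\big).
\]
\end{enumerate}
If $\Psi$ is $\Lambda$-Lipschitz, it follows that $\Phi(\vartheta)\leq\max(\Phi(\theta),\Phi(\theta'))+\Lambda\delta$.
\end{theorem}
One can take $\Lambda=\sqrt2$ for the cross-entropy loss and $\Lambda=1$ for the root mean square error.
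The path depends neither on the labels nor on the loss. For two layers the bound is simply $\delta=4\sqrt{\kappa\lambda_1}\,w_2$.

\medskip
\begin{proof}
Define $\delta_1=0$ and
\[
\delta_{l+1}=\Big(\rho_{l+1}+8w_{l+1}\sqrt{\kappa/k}\Big)\delta_l+4\sqrt{\kappa\lambda_l}\,w_{l+1},
\]
so that $\delta_L=\delta$. We move both networks, and make their layers agree from the input upwards.
Before stage $l$, the following will hold.
\begin{itemize}
\item The two current networks coincide in layers $1,\dots,l-1$. Their biases in layer $l$ and all their higher layers still have the original values.
\item Their weight matrices $U_l,U_l'$ in layer $l$ have squared norm at most $45\kappa\frac nkw_l^2$.
\item Their pre-activations $\hat Z_l,\hat Z_l'$ satisfy $\norm{[\hat Z_l,\hat Z_l']-[Z_l,Z_l']}\leq\delta_l$.
\end{itemize}
For $l=1$ this is true with $U_1=W_1$ and $U_1'=W_1'$.

Consider stage $l\leq L-1$. Layer $l$ receives the same input in both networks.
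List their $2n_l$ neurons, whose features are $G=\sigma([\hat Z_l,\hat Z_l'])$.
By Assumption \ref{ass:lip}, $G=[F_l,F_l']+E$ with $\norm E\leq\delta_l$. Hence $G^*G\preceq2\Sigma_l+2E^*E$.
Put $\lambda=2\lambda_l+8\delta_l^2/k$. If $\lambda>0$, then \eqref{eq:perturb} gives
\[
d_{G^*G}(\lambda)\leq d_l(\lambda_l)+2\delta_l^2/\lambda\leq n_l-3k/4 .
\]
If $\lambda=0$, then $G^*G=\Sigma_l$ and $\lambda_l=0$, so $d_{G^*G}(\lambda)\leq n_l-3k/4$ again.
Apply Lemma \ref{lem:exchange} with
\[
V=\begin{bmatrix}W_{l+1}\\0\end{bmatrix},\qquad V'=\begin{bmatrix}0\\W_{l+1}'\end{bmatrix}.
\]

In the first network, layer $l$ realizes $V$ on $[n_l]$.
Use Lemma \ref{lem:moves}(1) to pass through realizations of $C_0,\dots,C_T$.
Do the same in the second network with $C_0',\dots,C_T'$.
Both layers now hold the neurons of $R_T$ and have at least $k/6$ idle positions.
Use Lemma \ref{lem:moves}(2) in the second network to bring these neurons into the same positions as in the first.
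The networks now coincide in layer $l$.
The stage has used at most $6(T+1)+6\lceil6n/k\rceil\leq90n/k$ segments.

Next we bound the errors. Since $[V,V']$ is block diagonal, $\norm{E[V,V']}\leq\rho_{l+1}\delta_l$. For every $t$, therefore,
\[
\big\|G[C_t,C_t']-[F_lW_{l+1},F_l'W_{l+1}']\big\|\leq\sqrt{8\kappa\lambda}\;w_{l+1}+\rho_{l+1}\delta_l\leq\delta_{l+1},
\]
and the same holds with $[V,V']$ in place of $[C_t,C_t']$.
The case $t=T$ is the third invariant for $l+1$.
By convexity, the pre-activations of layer $l+1$ in either network stay within $\delta_{l+1}$ of their original values during the whole stage.
The higher layers are unchanged. So the output stays within $\delta_{l+1}\rho_{l+2}\cdots\rho_L\leq\delta$ of $F_L(\theta)$ or of $F_L(\theta')$.

It suffices to bound the norms at the vertices.
By Lemma \ref{lem:exchange}, the outgoing weight matrix has norm at most $(1+\sqrt{32\kappa n/k})\,w_{l+1}$.
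The square of this is at most $45\kappa\frac nkw_{l+1}^2$, which gives the second invariant.
Each listed neuron occurs at most twice. So the incoming weight matrix has squared norm at most $2(\norm{U_l}^2+\norm{U_l'}^2)$, and likewise for the biases.
This proves statement 2 during the stage.

After stage $L-1$ the networks differ only in $U_L$ and $U_L'$. Join them by one segment.
The output along it is $(1-t)\hat Z_L+t\hat Z_L'$, which is within $\delta_L$ of $(1-t)F_L(\theta)+tF_L(\theta')$.
The bound on $\Phi$ follows from statement 1 and the convexity of $\Psi$.
\end{proof}

When all $\lambda_l$ vanish, every error in the proof is zero, and neither $\sigma$ nor $\Psi$ has to be Lipschitz.
On $N$ samples we always have $d_l(0)\leq N$. This gives the following quantitative form of connectivity.

\begin{corollary}\label{cor:finite}
Consider any $N$ training samples, any activation and any convex $\Psi$. Let every hidden layer have width $n=N+k$ with $k\geq1$.
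Then any two points $\theta,\theta'$ of a sublevel set of $\Phi$ are joined inside it by at most $90Ln/k$ segments, along which
\[
\norm\vartheta^2\leq180\,\kappa(n,k)\,\frac nk\,\big(\norm\theta^2+\norm{\theta'}^2\big).
\]
\end{corollary}
Thus the norm grows by a factor $O(N)$ at width $N+1$, however close the samples are to each other.
At width $(1+\epsilon)N$, it grows by a factor that depends only on $\epsilon$. Neither factor depends on the depth.

We turn to widths that are unrelated to the sample size.

\begin{corollary}\label{cor:similar}
Under Assumption \ref{ass:lip}, let all hidden layers have width $n$, and put $\tau_l=\norm{F_l}^2+\norm{F_l'}^2$.
Suppose that for each hidden layer there is a matrix $\Gamma_l$ with $\norm{F_l-F_l'\Gamma_l}^2\leq\varepsilon^2\tau_l$.
\begin{enumerate}
\item If $\sigma(0)=0$ and $2k$ idle neurons are added to each hidden layer, then Theorem \ref{thm:main} applies with $\lambda_l=\varepsilon^2\tau_l/k$.
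\item If no neuron is added and $\varepsilon+k/n\leq\frac12$, then it applies with $\lambda_l=2(\varepsilon+k/n)\,\tau_l/n$.
\end{enumerate}
\end{corollary}
\begin{proof}
We may assume $\tau_l>0$. The features $[F_l'\Gamma_l,F_l']$ span at most $n$ dimensions.
By the Eckart--Young theorem, the eigenvalues of $\Sigma_l$ after the $n$ largest sum to at most $\varepsilon^2\tau_l$.
In the first case this gives $d_l(\lambda_l)\leq n+k$, while the width is $n+2k$.
In the second case put $\gamma=2(\varepsilon+k/n)\leq1$. Jensen's inequality for the $n$ largest eigenvalues gives
\[
d_l(\lambda_l)\leq\frac n{1+\gamma}+\frac{n\varepsilon^2}\gamma\leq n-\frac{n\gamma}2+\frac{n\varepsilon}2\leq n-k .
\]
\end{proof}
For comparison, two arbitrary networks admit $\lambda_l=2\tau_l/n$ whenever $k\leq n/2$, because $d_l(\lambda)\leq\tau_l/\lambda$.
Similarity improves this scale by the factor $\varepsilon+k/n$ without any extra neuron.
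Our hypothesis is similarity in the least-squares sense. It asks for more than the stitching condition of \cite{Bansal}, which only tests the loss of the stitched networks.

\section{Necessity of the Bounds for Two-layer Networks}\label{sec:lower}
In this section $L=2$, the activation is ReLU and $\Phi$ is the mean square error.

The determinant argument of \cite{Nguyen2021} shows that $\delta$ cannot in general be improved by more than a factor $O(\sqrt{\log n})$.
Take $N=n\geq4$ samples with $x_i=y_i=e_i$. Let $W_1=W_2=I$ and $b_1=0$, and obtain $\theta'$ by swapping two neurons.
Every path from $\theta$ to $\theta'$ meets a singular $n\times n$ feature matrix, where the output is at distance at least $n^{-1/2}$ from the labels.
Here $\Sigma_1$ has $n$ non-zero eigenvalues, all equal to $2/n$.
So Theorem \ref{thm:main} applies with $k=\lceil\log n\rceil$ and $\lambda_1=4k/n^2$, and gives $\delta=O(\sqrt{\log n/n})$.
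By contrast, any network with half of the neurons is at distance at least $1/\sqrt2$.
Since $d_1(0)=n$, the example also shows that some surplus $k\geq1$ is needed.

The next theorem shows that the number of segments in Corollary \ref{cor:finite} has the right order.
By an analytic arc we mean a real-analytic map on a closed interval. Line segments and B\'ezier curves of any degree are examples.

\begin{theorem}\label{thm:segments}
Let $x_1<\dots<x_N$ be any $N\geq3$ real inputs, let the label matrix $Y$ have rank $N$, and let $n_1=N+k$ with $k\geq1$.
There are global minima $\theta,\theta'$ with the following property.
If a path of global minima consists of $M$ analytic arcs and leads from $\theta$ to any permutation of $\theta'$, then $M\geq\lfloor N/3\rfloor/(16k)$.
\end{theorem}
\begin{proof}
We write $Z_1$ and $F_1$ as $N\times n_1$ matrices. Choose $\xi_0<x_1<\xi_1<\dots<x_N<\xi_N$.
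Let $\theta$ have the neurons $\sigma(x-\xi_p)$ for $0\leq p<N$, and let $\theta'$ have the neurons $\sigma(\xi_q-x)$ for $0<q\leq N$.
Fill the remaining $k$ positions with duplicates.
Both feature matrices contain an invertible triangular block, so the outgoing weights can be chosen to fit $Y$.
At every global minimum we then have $F_1W_2=Y$. Hence $\rank F_1=N$ and $\rank W_2\geq N$.

Consider an analytic arc of global minima, parametrized by $[0,1]$.
The activation pattern $\mathbf 1\{Z_1(t)>0\}$ equals a constant matrix $\chi^0$ just after time $0$, and a constant matrix $\chi^1$ just before time $1$.
Say that a neuron \emph{turns} if its columns in $\chi^0$ and $\chi^1$ differ. We claim that at most $11k+4$ neurons turn.

Choose times $t_0,t_1$ in these two intervals at which no entry of $Z_1$ vanishes unless it vanishes identically.
Let $u_j$ and $v_j$ be the pre-activations of neuron $j$ at these times, as affine functions of $x$. They vanish at the same samples.
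With $\odot$ the entrywise product, the identity $(\chi^1\odot Z_1(t))W_2(t)=Y$ holds just before $t=1$, and so by analyticity it holds for all $t$.
Hence $D=(\chi^0-\chi^1)\odot Z_1(t_0)$ satisfies $DW_2(t_0)=0$, and $\rank D\leq k$. Its entries are
\[
D_{ij}=|u_j(x_i)|\cdot\mathbf 1\{u_j(x_i)v_j(x_i)<0\}.
\]
Take at most $k$ non-zero columns that span the column space of $D$. Let $B$ be the set of roots of their $u_j$ and $v_j$, so that $|B|\leq2k$.
On the samples in an interval disjoint from $B$, these columns agree with affine functions. So does every column of $D$.

Suppose that $u_j$ is non-constant and that its root has at least two samples strictly on each side.
Take the nearest pair on each side, and suppose that the interval spanned by these four samples is disjoint from $B$.
The function $v_j$ has constant sign on one of the two pairs. On that pair, column $j$ of $D$ agrees with one of the functions $0$, $u_j$, $-u_j$.
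Being affine, it agrees with the same function on all four samples. Since $D\geq0$ and $u_j$ changes sign, that function is $0$.
So $u_j$ and $v_j$ have the same signs at the four samples, and by monotonicity at all samples. Thus $j$ does not turn.

For a turning neuron, therefore, $u_j$ is constant or its root $\xi$ satisfies one of three conditions: $\xi\leq x_2$, or $\xi\geq x_{N-1}$, or at most one sample lies strictly between $\xi$ and some point of $B$.
On the samples, a ReLU with its kink in $[x_i,x_{i+1}]$ is a combination of an affine function, $\sigma(x-x_i)$ and $\sigma(x-x_{i+1})$.
So at time $t_0$ the features of the turning neurons lie in the span of $1$, $x$, and at most $2+5|B|$ functions $\sigma(x-x_i)$.
This space has dimension at most $10k+4$. The kernel of $F_1$ has dimension $k$, and the claim follows.

At a junction of two arcs, at most $k$ neurons have zero incoming weight and zero bias, because $\rank F_1=N$.
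Any other neuron has zero pre-activation at no more than one sample, so its pattern changes across the junction at no more than one sample.
At the two ends of the path no pre-activation vanishes.
Consequently, all but at most $(12k+4)M$ neurons have initial and final patterns that differ at fewer than $M$ samples.

The patterns of $\sigma(x-\xi_p)$ and $\sigma(\xi_q-x)$ differ at $N-|p-q|$ samples.
If $N/3\leq p\leq2N/3$, this is at least $N/3$ for every $q$, and there are at least $\lfloor N/3\rfloor$ such $p$.
So either $M>N/3$, or $\lfloor N/3\rfloor\leq(12k+4)M\leq16kM$.
\end{proof}

It remains to consider the weights. For two layers and $k\geq\log n$, the path of Theorem \ref{thm:main} satisfies $\norm{W_1}\norm{W_2}=O(\sqrt{n/k})\,w_1w_2$.
We use the product because ReLU allows one layer to be scaled against the other.
The following lower bound matches this for $k\geq\sqrt n$, and it applies to all continuous paths of global minima.

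\begin{theorem}\label{thm:norm}
There are absolute constants $c_0,c_1>0$ such that the following holds for all $k\geq1$ and $n\geq c_0k$.
There are a compactly supported data distribution and two global minima $\theta,\theta'$ of width $n=d_1(0)+k$ such that
every path of global minima from $\theta$ to any permutation of $\theta'$ contains a point with
\[
\norm{W_1}\,\norm{W_2}\geq c_1\sqrt{\frac n{k+\sqrt n}}\;w_1w_2 .
\]
\end{theorem}
\begin{proof}
Put $r=n-k-1$ and $q=4k+5+\lceil c_2\sqrt r\rceil$, where $c_2$ is a large absolute constant.
If $c_0$ is large enough, then $q\leq r/12$.

\emph{Step 1: an orthogonal matrix.}
Call a triple $(R,T,J)$ of subsets of $[r]$ \emph{admissible} if
\[
\big||T|-r/2\big|\leq q,\qquad\big||R|-|T|\big|\leq q,\qquad J\subseteq T,\qquad|J|=3q .
\]
For an orthogonal $r\times r$ matrix $Q$, let $\mathcal N$ be the space of vectors that are supported on $R$ and orthogonal to the columns of $Q$ indexed by $T\setminus J$.
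Let $P$ be the orthogonal projection onto $\mathcal N$. We claim that some $Q$ satisfies
\begin{equation}\label{eq:haar}
\norm{PQ_{:J}}\leq6q/\sqrt r\qquad\text{for every admissible triple.}
\end{equation}
Let $Q$ be Haar distributed. Almost surely all its minors are non-zero, and then $\dim\mathcal N=|R|-|T|+3q\leq4q$.
Condition on the columns in $T\setminus J$. Their orthogonal complement contains $\mathcal N$ and has dimension $m\geq r/2$, and $Q_{:J}$ is a uniform orthonormal frame in it.
Hence $\EE\norm{PQ_{:J}}^2\leq24q^2/r$.
A function on $SO(m)$, $m\geq3$, that is $1$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-cmt^2}$, for an absolute $c>0$ \cite[Chapter 5]{Meckes}.
With $t=q/\sqrt r$, a given triple violates \eqref{eq:haar} with probability at most $e^{-cq^2/2}$.
There are at most $6^r$ triples, so the claim holds for large $c_2$.
Fix such a $Q$ with no zero entry. The columns $a_1,\dots,a_{2r}$ of $A=[I,Q]$ are distinct unit vectors, and $\norm A_\op=\sqrt2$.

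\emph{Step 2: the data.}
Let $\BB$ be the closed unit ball of $\RR^r$, and put $x(u)=\mathbf 1+A^Tu\in\RR^{2r}$.
The inputs are the points $x(u)$ for $u\in\BB$, with label $y=u$, together with $2r$ \emph{whiskers} $\{x(-a_i)-te_i:0\leq t\leq1\}$, with label $y=-a_i$.
Take any distribution with this support. On all of it,
\[
\sigma(x_i)=1+\langle a_i,y\rangle\qquad(i\in[2r]),
\]
where $x_i$ now denotes the $i$-th coordinate of the input.
Therefore $y=\sum_{i\leq r}a_i(\sigma(x_i)-1)=\sum_{i>r}a_i(\sigma(x_i)-1)$.
These two formulas define $\theta$ and $\theta'$. Each has $r$ coordinate neurons, one constant neuron with bias $1$, and $k$ idle neurons.
Both have zero loss. Moreover $d_1(0)=r+1=n-k$ and $w_1w_2=\sqrt8\,r$.

\emph{Step 3: the form of a global minimum.}
By continuity, a global minimum reproduces $y$ at every point of the support.
The span $\mathcal F$ of its features therefore contains the $r$-dimensional span $\mathcal Y$ of the coordinates of $y$, and $\dim\mathcal F/\mathcal Y\leq k+1$.
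Let $\omega_j$ be the incoming weight vector of neuron $j$, and let $\ell_j(u)$ be its pre-activation at $x(u)$.
This is an affine function with gradient $A\omega_j$. A neuron that does not vanish identically on $\BB$ is of one of three types.
\begin{itemize}
\item $\ell_j$ changes sign on $\BB$. Such features with distinct kink hyperplanes are linearly independent modulo affine functions.
So at most $k+1$ hyperplanes occur, and these features span at most $2k+2$ dimensions on $\BB$.
\item $\ell_j\geq0$ on $\BB$, and $\ell_j(-a_i)>0$ for all $i$.
Send each function in $\mathcal F$ to its vector of right derivatives at $t=0$ along the whiskers.
This linear map vanishes on $\mathcal Y$, so its rank is at most $k+1$. It sends feature $j$ to $-\omega_j$.
Allowing for the bias, these features span at most $k+2$ dimensions on $\BB$.
\item $\ell_j\geq0$ on $\BB$, and $\ell_j(-a_i)=0$ for some $i$.
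Then $\ell_j(u)=\gamma_j(1+\langle a_i,u\rangle)$ with $0<\gamma_j=\norm{A\omega_j}\leq\sqrt2\norm{\omega_j}$. We call $j$ a \emph{copy} of $i$.
\end{itemize}
Let $S\subseteq[2r]$ be the set of indices that have a copy.
Define $C\in\RR^{2r\times r}$ by $C_{i:}=\sum_j\gamma_j(W_2)_{j:}$, where the sum runs over the copies of $i$. It is supported on $S$.
Differentiate the identity $u^T=\sum_j\sigma(\ell_j(u))(W_2)_{j:}$ at an interior point of $\BB$ that lies on no kink.
This gives the first of the following bounds, and the Cauchy--Schwarz inequality gives the second:
\begin{equation}\label{eq:lowrank}
\rank(I-AC)\leq3k+4,\qquad\sum_i\norm{C_{i:}}\leq\sqrt2\,\norm{W_1}\norm{W_2}.
\end{equation}
In particular $r-3k-4\leq|S|\leq n$. So $n-|S|\leq q$ and $\big||S|-r\big|\leq q$.

\emph{Step 4: the middle of the path.}
Let $S(t)$ be this set along a path as in the statement.
A copy of $i$ at time $t$ cannot be a copy of another index at a time $t'$ close to $t$, because $A\omega_j$ is continuous.
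Hence $|S(t)\cup S(t')|\leq n$, and each of the two sets has at most $q$ elements outside the other.
So $\phi(t)=|S(t)\setminus[r]|$ satisfies $|\phi(t')-\phi(t)|\leq q$ for $t'$ close to $t$. It starts at $0$ and ends at $r$.
There must be a time with $|\phi(t)-r/2|\leq q$. Otherwise the sets $\{\phi<r/2\}$ and $\{\phi>r/2\}$ would be open and would partition the time interval.

Fix such a time, and put $R=[r]\setminus S$ and $T=\{i\in[r]:r+i\in S\}$.
Then $|R|-|T|=r-|S|$, so $(R,T,J)$ is admissible for every $J\subseteq T$ of size $3q$.
Let $H\in\RR^{T\times R}$ be the submatrix of $C$ with rows $r+T$ and columns $R$.
Restricting \eqref{eq:lowrank} to $R\times R$ gives $\rank(I-Q_{RT}H)\leq q$.
The eigenspaces of $Q_{RT}H$ and $HQ_{RT}$ for the eigenvalue $1$ have the same dimension. So $\rank(I-HQ_{RT})\leq2q$.

For each $J$ we can therefore find orthonormal vectors $z_1,\dots,z_q$, supported on $J$, with $z_i^THQ_{RT}=z_i^T$.
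This equation shows that $H^Tz_i$, extended by zero outside $R$, lies in $\mathcal N$, and that $\langle H^Tz_i,PQ_{:J}z_i\rangle=1$.
Sum over $i$, and use the Cauchy--Schwarz inequality and \eqref{eq:haar}:
\[
q\leq\norm{H_{J:}}\,\norm{PQ_{:J}}\leq\norm{H_{J:}}\cdot6q/\sqrt r .
\]
Thus any $3q$ rows of $H$ have total squared norm at least $r/36$. Fewer than $3q$ rows can then have squared norm below $r/(108q)$.
Since $|T|-3q\geq r/6$, we obtain from \eqref{eq:lowrank}
\[
\sqrt2\,\norm{W_1}\norm{W_2}\geq\frac r6\sqrt{\frac r{108\,q}} .
\]
As $w_1w_2=\sqrt8\,r$, $r\geq n/2$ and $q=O(k+\sqrt n)$, this is the claimed bound.
\end{proof}

We do not know the optimal growth of the weights for $k<\sqrt n$, nor whether the factor $\kappa$ is needed for $k<\log n$.

\end{document}
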